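# Approximating Trip-Vehicle Assignment with Mixed Fleets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ride-sharing assignment when the vehicles differ in size. Each vehicle has its own location in a metric space and a hard limit on the number of requests it serves, and there may be more or fewer requests than seats. The goal is to serve as many requests as possible with the least total driving.

For single-stop requests, whose pickup and drop-off locations coincide, we give a deterministic constant-factor approximation for every fixed number of distinct capacities. This case contains unit-demand vehicle routing with a limited mixed fleet and any number of depots. For arbitrary requests and arbitrary capacities up to $Q$, the same algorithm has ratio $O(\sqrt Q)$, which is optimal up to a constant factor under the Strongish Planted Clique Hypothesis. For single-stop requests with arbitrarily many distinct capacities, we also give a randomized logarithmic approximation.

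## Introduction

Ride-sharing services dispatch cars, vans and minibuses, and high-capacity pooling can greatly reduce the number of vehicles a city needs (Alonso-Mora et al. 2017). A dispatcher sees a batch of requests and a scattered fleet, and must decide who rides with whom and in which vehicle. The number of requests rarely equals the number of seats.

Bei and Zhang (2018) formulated this task as a combinatorial optimization problem. There are $m$ requests, each with a pickup and a drop-off location, and $n$ drivers. They gave a 2.5-approximation when every driver takes two requests and $m=2n$, and asked what happens without the second assumption. We drop both assumptions. Driver $k$ may take up to $q_k$ requests, and $m$ is arbitrary.

Different capacities introduce a new difficulty. Suppose that a bus stands next to a busload of passengers, many one-seat cars are parked nearby, and a second busload waits far away. The best solution lets the cars take over the first group and sends the bus to the second. Whether small vehicles are worth using thus depends on whether they can relieve a larger one, which may in turn relieve a still larger one.

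In this paper we prove the following results. They hold in every metric and for all $m$ and $n$, and no capacity is ever exceeded. Let $Q=\max_k q_k$.

1. For single-stop requests and a fixed number $L$ of distinct capacities, there is a deterministic polynomial-time algorithm whose ratio depends only on $L$ (Theorem 2). The capacities themselves are arbitrary. To our knowledge, no constant ratio was known even for $L=2$.
2. For arbitrary requests and arbitrary capacities, there is a deterministic polynomial-time $O(\sqrt Q)$-approximation (Theorem 3). The best bound we know of for mixed fleets was $O(Q)$. Ratio $o(\sqrt Q)$ is impossible under the Strongish Planted Clique Hypothesis (Theorem 1).
3. For single-stop requests and arbitrary capacities, we obtain ratio $O(Q^\varepsilon)$ for every fixed $\varepsilon>0$ (Theorem 2), and expected ratio $O(\log(m+n))$ (Theorem 14).

The first two results come from one theorem, a constant-factor approximation for a fixed-charge transportation problem with a fixed number of different transport rates (Theorem 4). Our constants are large, and we do not improve the known ratios for two-seat cars.

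### Related Work

Luo and Spieksma (2020) improved the ratio of Bei and Zhang to 2, and to 7/5 for single-stop requests. Their transportation algorithm has ratio $2Q-1$ for identical cars, and the same idea gives $O(Q)$ for mixed fleets.

With identical vehicles and enough seats, the single-stop case is the multi-depot split delivery problem with unit demands. Constant ratios were first obtained for a bounded number of depots (Lai et al. 2023; Zhao, Su, and Xiao 2026). Zhao and Xiao (2026c) recently gave a constant-factor approximation for capacitated-cable facility location with hard capacities, and applied it to multi-depot routing with a common vehicle capacity. This is essentially the case $L=1$ of Theorems 2 and 4, which we do not claim as new.

In the dial-a-ride problem a vehicle may reuse its seats, so the fleet never runs out of room. Ratios of $\sqrt Q$ times logarithmic factors are known there for identical vehicles (Charikar and Raghavachari 1998; Gupta et al. 2010; Luo et al. 2023). See Zhao and Xiao (2026a) for recent upper and lower bounds.

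We use several existing ideas. Our outer procedure solves rooted problems bottom-up over a laminar family of small cuts, inside the ellipsoid method. This scheme is due to Zhao and Xiao (2026b), who used it for constrained forest problems. We build the family by the growth and pruning of Goemans and Williamson (1995), in the manner of prize-collecting clustering (Bateni, Hajiaghayi, and Marx 2011). Treating heavily and lightly used resources separately is familiar from capacitated facility location (An, Singh, and Svensson 2017). The main new step is the rounding of chains in which vehicles relieve one another (Lemmas 8–12).

## Preliminaries

Distances are rational, and distinct points may be at distance zero. In a metric $\rho$, we write $\rho(F)$ for the length of an edge set $F$, and $\mathrm{mst}(A)$ for the length of a minimum spanning tree on $A$. The least distance between two sets is $\rho(A,B)$. A *path* is a sequence of distinct points, and $\mathrm{len}$ denotes its length. If a connected graph of length $\Lambda$ contains $A$, then doubling and shortcutting give a path on $A$ of length at most $2\Lambda$.

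For a vector $x$ indexed by pairs of points, let $\rho\cdot x=\sum_e\rho(e)x_e$. Let $x(\partial U)$ be the sum of $x_e$ over pairs with exactly one point in $U$.

**Problem formulation.** We are given a metric $(V,w)$, a set $R$ of $m$ requests and a set $D$ of $n$ drivers. Request $i$ has pickup location $s_i$ and drop-off location $t_i$. Driver $k$ has location $d_k$ and a positive integer capacity $q_k$, which we may assume is at most $m$.

An *allocation* $M=\{(k,R_k):k\in D\}$ consists of disjoint sets $R_k\subseteq R$ with $|R_k|\le q_k$, containing $\min\{m,\sum_kq_k\}$ requests in total. Let $cost(k,R_k)$ be the length of a shortest route from $d_k$ that picks up all of $R_k$ and then drops them off. We minimize $cost(M)=\sum_k cost(k,R_k)$ and denote the optimum by $OPT$. An instance is *single-stop* if $s_i=t_i$ for all $i$.

**Remark.** All results also hold if pickups and drop-offs may be interleaved, or if drivers must return to their starting points. These variants change the cost of a route by at most a constant factor.

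## Hardness

The following lower bound comes from a standard reduction. We include it to show that Theorem 3 is tight.

**Theorem 1** *Under the Strongish Planted Clique Hypothesis, no polynomial-time algorithm has ratio $o(\sqrt Q)$ for arbitrary requests, even with one driver.*

**Proof** The Smallest $Q$-Edge Subgraph problem asks for $Q$ edges of a graph with the fewest endpoints. Manurangsi, Rubinstein, and Schramm (2021) introduced the hypothesis and proved that it excludes an $o(\sqrt Q)$-approximation for this problem.

Make the vertices of the graph the leaves of a star with unit edges. Create one request for each edge of the graph, and put one driver of capacity $Q$ at the center. Serving a set of edges with $p$ endpoints costs between $p$ and $4p$. □

## Algorithm

The algorithm relaxes the instance to a *plan problem*, solves that problem approximately, and converts the plan into routes.

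**The plan problem.** We are given a metric $\rho$ on $X=S\cup R$, where $S$ is a set of seats and $R$ is a set of requests. Each seat $\sigma$ has a *rate* $\lambda(\sigma)$, the reciprocal of a positive integer. There are at most $L$ different rates.

A *plan* $(\pi,F)$ consists of a matching $\pi$ of size $\min\{|S|,|R|\}$ between seats and requests, and an edge set $F$ on $X$ that connects every matched pair. Its value is
$$\rho(F)+\sum_{(\sigma,i)\in\pi}\lambda(\sigma)\rho(\sigma,i).$$
We call the second term the *transport cost*, and denote the least value by $opt$. The points of the smaller side ($R$ in case of a tie) are *mandatory*, and the others are *optional*.

**The rooted problem.** Plans are built by repeated calls to the following problem. We are given nodes in a metric, each of which is a *source*, a *relay* or a *target*. Sources and relays have rates as above. A *chain* $(v_0,\dots,v_t)$ consists of a source, zero or more relays, and a target, with $\lambda(v_0)>\dots>\lambda(v_{t-1})$. Its cost is $\sum_{j<t}\lambda(v_j)\rho(v_j,v_{j+1})$.

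Let $a$ be the smaller of the number of sources and the number of targets. The task is to find $a$ disjoint chains and one tree containing all their nodes, minimizing the cost of the chains plus the length of the tree.

A matching $\pi$ and a set $U\subseteq X$ define an instance $I(U,\pi)$ of this problem. Its sources are the unmatched seats in $U$, and its targets are the unmatched requests in $U$. Its relays are the matched requests in $U$, each with the rate of its seat. To *execute* a chain, we match the seat $v_0$ to $v_1$ and move the seat of each relay $v_j$ to $v_{j+1}$.

Lemma 12 gives a constant-factor approximation for the rooted problem. Denote its ratio by $\alpha/2$, and put
$$\delta=\frac1{2(\alpha+1)},\qquad \beta=\alpha\Big(1+\frac4\delta\Big).$$

Algorithm 2 receives a guess $\tau$ for $opt$ and a fractional guess $x$ for the edge set of an optimal plan. It returns either a plan or a linear inequality, in variables $\xi$, that $x$ violates.

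---

**Algorithm 1** Allocation

**Input:** An instance, and integers $1\le b(k)\le q_k$ taking at most $L$ values.
**Output:** An allocation.

1. On $V\times V$ define $\rho((u,v),(u',v'))=w(u,u')+w(v,v')$.
2. Place request $i$ at $(s_i,t_i)$. For each driver $k$, place $q_k$ seats of rate $1/b(k)$ at $(d_k,d_k)$.
3. Find a plan by the ellipsoid method, with Algorithm 2 as separation routine (Theorem 4).
4. Convert the plan into an allocation (Lemma 6).

---

**Algorithm 2** Round$(x,\tau)$

1. If $x$ violates $\xi\ge0$ or $\rho\cdot\xi\le2\tau$, return a violated inequality.
2. Compute the laminar family $\mathcal U$ of Lemma 7 for $x$ and $\delta$.
3. If some $U\in\mathcal U$ has more mandatory than optional points, return $\xi(\partial U)\ge1$.
4. Set $\pi=F=\emptyset$. For each $U\in\mathcal U$, in order of increasing size:
   - If all mandatory points of $U$ are matched, set $\gamma_U=0$.
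   - Otherwise solve $I(U,\pi)$ by Lemma 12, and let $\gamma_U$ be the cost of the solution. Execute its chains and add its tree to $F$.
5. Let $\Gamma=\sum_U\gamma_U$. If $\Gamma\le2\beta\tau$, return $(\pi,F)$. Otherwise return
$$(\alpha+1)\sum_{U\in\mathcal U}\gamma_U\,\xi(\partial U)\ge\Gamma-\beta\tau.\tag{1}$$

---

## Analysis

In this section $L$ is fixed, and the constants in $O(\cdot)$ depend only on $L$.

**Theorem 2** *On single-stop instances with $q_k\le\Delta\, b(k)$ for all $k$, Algorithm 1 runs in polynomial time and has ratio $O(\Delta)$. In particular, single-stop instances admit ratio $O(1)$ when there are at most $L$ distinct capacities, and ratio $O(Q^{1/L})$ for arbitrary capacities.*

**Theorem 3** *Let $h=\lceil\sqrt Q\rceil$. Set $b(k)=h$ if $q_k\ge h$, and $b(k)=1$ otherwise. On every instance, Algorithm 1 then runs in polynomial time and has ratio $O(\sqrt Q)$, with an absolute constant.*

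Both theorems rest on the following one.

**Theorem 4** *For every fixed $L$, the plan problem with at most $L$ rates has a deterministic polynomial-time $O(1)$-approximation.*

### Plans and allocations

The first lemma uses the classical bound on the length of a tree through points in a square (Few 1955). A related square-root argument appears in Gupta et al. (2010).

**Lemma 5** *Suppose $q_k\le\Delta\, b(k)$ for all $k$. Then $opt\le(6\lceil\sqrt Q\rceil+2\Delta)\,OPT$. For single-stop instances, $opt\le(2+2\Delta)\,OPT$.*

**Proof** Consider a route of length $\Lambda$ in an optimal allocation, and match its requests to seats of its driver $k$. Each request is at $\rho$-distance at most $2\Lambda$ from these seats. The transport cost is thus at most $2\Lambda q_k/b(k)\le2\Delta\Lambda$.

In a single-stop instance, the route itself connects these points with $\rho$-length at most $2\Lambda$.

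In general, represent each request by the point of $[0,\Lambda]^2$ that records the distances driven until its pickup and its drop-off. Represent the seats by the origin. The $\ell_1$-distance between representatives is at least the $\rho$-distance. Let $h=\lceil\sqrt Q\rceil$. Take the bottom side of the square and $h$ equally spaced vertical lines, and join each point to its nearest line. This has length at most $(1+h+Q/h)\Lambda\le3h\Lambda$. Hence the points have a spanning tree of length at most $6h\Lambda$. Summing over the routes proves the lemma. □

The converse combines tour partitioning (Haimovich and Rinnooy Kan 1985) with the averaging argument in Lemma 4 of Bei and Zhang (2018).

**Lemma 6** *A plan of value $\Phi$ can be converted in polynomial time into an allocation of cost $O(\Phi)$.*

**Proof** Connect the seats of each driver by edges of length zero. Fix a component of $F$ and a rate $1/b$. Consider the matched seats of this rate in the component, together with their requests. Let $T$ be their transport cost. Arrange them on a path in which the seats of each driver are consecutive, and whose length $\Lambda$ is at most twice that of the component.

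Cut the sequence of seats into consecutive blocks of size $b$, and do the same with the requests. The two last blocks may be smaller, but they have equal size. The matching $\pi$ defines a bipartite multigraph on the blocks, in which an edge weighs the distance between its two blocks.

Adding edges between the two last blocks makes this multigraph $b$-regular. It then splits into $b$ perfect matchings, one of which weighs at most $T+\Lambda$. By exchanging two edges if necessary, we obtain a perfect matching of weight at most $T+3\Lambda$ that pairs the two last blocks.

In each seat block, consider the drivers whose matched seats all lie in that block. Give their combined load to one of them. This load is at most $b$, so it fits. Now at most three drivers share each block.

Each of these drivers makes a closed walk along its seat block, across to the paired request block, along that block, and back. It takes as many requests as its load in the block. These walks have total length at most $6(T+5\Lambda)$. Summing over components and rates gives $O(\Phi)$.

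Finally, concatenate the walks of driver $k$ into one closed walk from $(d_k,d_k)$. Its first coordinate is a closed walk through the pickups, and its second is a closed walk through the drop-offs. Driving one after the other costs exactly the $\rho$-length of the walk. □

### The laminar family

For a member $U$ of a laminar family, its *core* $C_U$ consists of the points of $U$ that lie in no smaller member.

**Lemma 7** *Given $x\ge0$ and any $\delta>0$, we can compute in polynomial time a laminar family $\mathcal U$ containing $X$, such that $x(\partial U)<\delta$ for all $U\in\mathcal U$ and $\sum_U\mathrm{mst}(C_U)\le2\rho\cdot x/\delta$.*

**Proof** Start with an empty forest. Call a component $A$ *active* if $x(\partial A)\ge\delta$, and *dead* otherwise. Raise variables $y_A$, initially zero, at the same speed for all current active components. When an edge $e$ between two components satisfies $\sum_{A:e\in\partial A}y_A=\rho(e)$, add it to the forest. Stop when all components are dead, and call the forest $J_0$.

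Next, while some set that was once a dead component has exactly one forest edge leaving it, delete that edge. Call the result $J$. Let $\mathcal U$ consist of $X$ and all those dead sets that no edge of $J$ leaves.

At any time of the growth, contracting the current components turns $J$ into a forest with no dead leaf. The active components therefore have average degree at most 2. Hence
$$\rho(J)=\sum_Ay_A\,|J\cap\partial A|\le2\sum_Ay_A\le\frac2\delta\sum_Ay_A\,x(\partial A)\le\frac2\delta\,\rho\cdot x.$$

It remains to show that each nonempty core is a component of $J$. No edge of $J$ leaves a core. The components of $J_0$ belong to $\mathcal U$, so two points of one core are joined by a path in $J_0$. Suppose that some edge of this path was deleted, and consider the first one. At that moment it was the only edge leaving some dead set. That set separates the two points and belongs to $\mathcal U$, a contradiction. □

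### The rooted problem

We will round a linear program for the rooted problem. Heavily used nodes can all be connected cheaply. The next four lemmas concentrate the flow through the other nodes on a set that is also cheap to connect.

These lemmas share the following setting. We have a number $\tau>0$, a metric of diameter $O(\tau)$, and a nonempty node set $H$ with $\mathrm{mst}(H)=O(\tau)$. The symbol $\eta$ denotes a positive constant depending only on $L$, and $b,b_1,b_2,\dots$ are positive integers.

Given nonnegative weights on tuples of nodes, the *load* $\ell(v)$ is the total weight of the tuples containing $v$. Loads are *covered* if we are given a list of weighted paths such that:

- the total weight is $O(1)$;
- the total weighted length is $O(\tau)$;
- the paths through each node $v$ weigh at least $\ell(v)$.

All constructions take polynomial time. They are composed only a bounded number of times.

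**Lemma 8** *Given covered loads $\ell$ on a set $N$ and an integer $b$, we can find paths $P$ in $N$, called pieces, with weights $\mu(P)$, such that:*

1. *each piece has at most $b$ nodes and length at most $\tau$;*
2. *$\sum_{P\ni v}\mu(P)=\ell(v)$ for each $v\in N$, and $\sum_P\mu(P)\,\mathrm{len}(P)=O(\tau)$;*
3. *the short pieces, those with fewer than $b$ nodes, have total weight $O(1)$.*

**Proof** Shortcut the nodes outside $N$. Shortcut each $v\in N$ from enough paths to make its weight exactly $\ell(v)$, splitting the weight of one path if necessary.

Scan each path from its start. End the current piece when it has $b$ nodes, or when the next edge would make it longer than $\tau$. A path of length $\Lambda$ yields at most $1+\Lambda/\tau$ short pieces. □

**Lemma 9** *Let $N$ be disjoint from $H$, and let $g\ge0$ be weights on $H\times N$ with $\frac1b\sum g(u,v)\rho(u,v)=O(\tau)$. Suppose that the loads on $N$ are covered and at most $\eta$. We can find $Z\subseteq N$ with $\mathrm{mst}(H\cup Z)=O(\tau)$, and weights $g'$ on $H\times Z$ with $\frac1b\sum g'(u,v)\rho(u,v)=O(\tau)$. The loads under $g'$ are unchanged on $H$ and at most $3\eta$ on $Z$.*

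**Proof** Arrange $H$ on a path of length $O(\tau)$. Cut its load into consecutive *segments* $I$ of mass $m_I=b$, except that the last may have smaller positive mass. A node shared by several segments divides all its weights among them proportionally. The segments span edge-disjoint subpaths, so $\sum_I\mathrm{len}(I)=O(\tau)$.

Take the pieces of Lemma 8. Divide each $g(u,v)$ among the pieces $P\ni v$ in proportion to $\mu(P)$. Let $g(I,P)$ be the resulting mass between $I$ and $P$, so that $\sum_Ig(I,P)=\mu(P)|P|$. Put
$$c(I,P)=\rho(I,P)+\mathrm{len}(P),\qquad \kappa_I=\sum_P\frac{g(I,P)}{|P|}\,c(I,P).$$

We have $\sum_I\kappa_I=O(\tau)$. Indeed, the length terms sum to $\sum_P\mu(P)\,\mathrm{len}(P)$. The distance terms of pieces with $b$ nodes sum to at most $\frac1b\sum g(u,v)\rho(u,v)$. Those of short pieces sum to at most the diameter times $O(1)$.

Define $g_I(v)=\sum_{P\ni v}g(I,P)/|P|$. Then $\sum_vg_I(v)=m_I$ and $\sum_Ig_I(v)=\ell(v)$.

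Start with $Z=\emptyset$ and process the segments in turn. Segment $I$ repeats the following step as long as $\sum_{v\notin Z}g_I(v)>m_I/2$ and it has bought fewer than $m_I/\eta$ nodes. It chooses a piece $P\not\subseteq Z$ minimizing $c(I,P)/|P\setminus Z|$, *buys* the nodes of $P\setminus Z$, and adds them to $Z$.

Averaging with the weights $g(I,P)/|P|$ shows that the chosen ratio is at most $2\kappa_I/m_I$. So the pieces chosen by $I$, apart from the last, cost at most $2\kappa_I/\eta$ in total. If $m_I=b$, each chosen piece costs at most $2\kappa_I$. For the one segment of smaller mass, each costs $O(\tau)$. Therefore $\mathrm{mst}(H\cup Z)=O(\tau)$.

When $I$ stops, we reassign its mass in one of two ways.

- If $I$ has bought at least $m_I/\eta$ nodes, spread its mass evenly over them. At rate $1/b$, this costs at most $\mathrm{len}(I)$ plus the largest cost of a piece it chose.
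- Otherwise at least half of $g_I$ lies on $Z$. Scale that part up to mass $m_I$. This costs at most $\frac2b\sum_Pg(I,P)(\mathrm{len}(I)+c(I,P))\le2\,\mathrm{len}(I)+2\kappa_I$.

The nodes of $I$ share the new assignment in proportion to their masses. The total cost is $O(\tau)$. Each node $v$ is bought only once, so it receives at most $\eta$ from the first case and at most $2\ell(v)$ from the second. □

Lemma 9 does not suffice when a lightly used source feeds a lightly used relay, because the two must be chosen near each other. The next lemma binds such nodes into disjoint groups before either is chosen.

**Lemma 10** *Let $N,N'$ be disjoint, and let $g\ge0$ be weights on $N\times N'$ with covered loads $\ell$ and $\frac1b\sum g(v,v')\rho(v,v')=O(\tau)$. We can find nonempty sets $B\subseteq N\times N'$, called lots, each with $|B|\le b$ pairs, such that no node occurs twice in the whole collection. Each lot comes with a tree of length $c(B)=O(\tau)$ containing its nodes.*

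*We can also find $\phi(v',B)\ge0$ with $\sum_B\phi(v',B)=\ell(v')$ for all $v'\in N'$, with the following properties. Put $y(B)=\sum_{v'}\phi(v',B)/|B|$, and let $z_B$ be a node of largest load in $B$. Then*

1. *$y(B)\le4\ell(z_B)$;*
2. *$\sum_By(B)c(B)=O(\tau)$;*
3. *$\frac1b\sum\phi(v',B)\rho(v',z_B)=O(\tau)$.*

**Proof** We first construct overlapping sets of pairs, called *bundles*. Apply Lemma 8 to $N$ and to $N'$. Divide each $g(v,v')$ among the pairs of pieces $P\ni v$, $P'\ni v'$ in proportion to $\mu(P)\mu(P')$. Let $g(P,P')$ be the resulting mass. The masses at any piece $P$ sum to $\mu(P)|P|$.

Suppose that $P$ and $P'$ have sizes $j\le J$, in some order. Close the larger piece into a cycle, and take its $J$ cyclic intervals of $j$ nodes. Pair each interval bijectively with the smaller piece. This gives $J$ bundles $K$, each with $|K|=j$ pairs. Give each the weight $\nu(K)=g(P,P')/(jJ)$.

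In these bundles, a node of $P$ has total weight $g(P,P')/|P|$, and similarly for $P'$. Thus the bundles containing any node $v$ weigh exactly $\ell(v)$.

Let $c(K)$ be the length of a minimum spanning tree on the nodes of $K$. Then $c(K)=O(\tau)$. We claim that
$$\sum_K\nu(K)c(K)=O(\tau).\tag{2}$$
A bundle is spanned by the smaller piece, the interval, and one link between them. The $J$ intervals have total length at most $2j$ times the length of their piece. So the first two parts contribute at most twice the weighted length of all pieces. When $j=b$, the links contribute $g(P,P')\rho(P,P')/b$, and these terms sum to $O(\tau)$. The bundles with $j<b$ weigh no more than the short pieces, so their links also contribute $O(\tau)$. This proves (2).

Now we select the lots. A pair is *free* if neither of its nodes is in a lot. While some bundle has a free pair, choose the bundle $K$ that minimizes $c(K)$ divided by its number of free pairs. Make these free pairs a lot $B$, with $c(B)=c(K)$.

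Every pair is eventually *blocked* by the first lot that contains one of its nodes. In each bundle $K$, call the first $\lceil|K|/2\rceil$ blocked pairs *early*, breaking ties arbitrarily. Just before a lot $B$ blocked an early pair, at least half of $K$ was free. Hence
$$c(B)/|B|\le2c(K)/|K|.\tag{3}$$

For every $K$ and every node $v'\in N'$ of $K$, divide mass $\nu(K)$ evenly among the early pairs of $K$, and send each share to the lot that blocked the pair. This defines $\phi$.

An early pair of $K$ carries at most $2\nu(K)$ in total. A lot $B$ therefore receives at most twice the total load of its $2|B|$ nodes, which proves (i). By (3),
$$\sum_By(B)c(B)\le\sum_K\nu(K)|K|\cdot\frac{2c(K)}{|K|}=O(\tau),$$
which is (ii). If $v'$ sends mass to $B$ through $K$, then $\rho(v',z_B)\le c(K)+c(B)$. As $|K|,|B|\le b$, statement (iii) follows from (2) and (ii). □

**Lemma 11** *Let $N_1,\dots,N_t,H$ be disjoint, where $1\le t\le L$, and let $b_1\le\dots\le b_t$. Give a sequence $(v_1,\dots,v_{t+1})\in N_1\times\dots\times N_t\times H$ the cost $\sum_j\rho(v_j,v_{j+1})/b_j$. Suppose we have weights on such sequences with total cost $O(\tau)$, whose loads outside $H$ are covered and at most $\eta$.*

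*We can find $Z\subseteq\bigcup_jN_j$ with $\mathrm{mst}(H\cup Z)=O(\tau)$, and new weights of total cost $O(\tau)$ on such sequences within $H\cup Z$. The new loads are unchanged on $H$ and at most $3\cdot4^{t-1}\eta$ on $Z$.*

**Proof** We use induction on $t$. The case $t=1$ is Lemma 9. For $t\ge2$, apply Lemma 10 to the weights induced on $N_1\times N_2$, with $b=b_1$.

For each lot $B$, attach a new point to $z_B$ by an edge of length $c(B)$. Place there one new node for each pair of $B$. The diameter remains $O(\tau)$. Let $N^\circ$ be the set of new nodes.

Replace each sequence $(v_1,v_2,v_3,\dots)$ by sequences $(v^\circ,v_3,\dots)$ with $v^\circ\in N^\circ$. Its weight is divided among the lots in proportion to $\phi(v_2,B)$, and evenly among the new nodes of each lot. We check the hypotheses for $N^\circ,N_3,\dots,N_t$ and $b_2,\dots,b_t$.

- *Loads.* A new node of $B$ has load $y(B)\le4\eta$. The loads on $N_3,\dots,N_t$ and $H$ are unchanged.
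- *Cover.* Multiply the weights of the covering paths by 4. By (i), the paths through $z_B$ now weigh at least $y(B)$. Choose such paths of total weight exactly $y(B)$, splitting one if necessary, and insert the new nodes of $B$ after $z_B$. This adds weighted length at most $2\sum_By(B)c(B)=O(\tau)$.
- *Cost.* We have $\rho(v^\circ,v_3)\le c(B)+\rho(z_B,v_2)+\rho(v_2,v_3)$. Since $|B|\le b_1\le b_2$, statements (ii) and (iii) bound the extra cost by $O(\tau)$.

Induction gives a set $Z^\circ$ and weights with loads at most $3\cdot4^{t-1}\eta$ outside $H$. Call a lot *used* if one of its new nodes lies in $Z^\circ$. A tree on $H\cup Z^\circ$ must pass through $z_B$ and along the attached edge of every used lot. Hence $\sum_{B\text{ used}}c(B)=O(\tau)$. Let $Z$ consist of $Z^\circ\setminus N^\circ$ and the original nodes of the used lots. Adding the trees of these lots shows that $\mathrm{mst}(H\cup Z)=O(\tau)$.

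Finally, replace each new node $v^\circ$ in the sequences by its pair $(v_1,v_2)$. The pairs are disjoint, so the load bound is preserved. The restored first steps in a used lot cost $O(|B|c(B)/b_1)=O(c(B))$. The second steps become no longer, because $\rho(v_2,v_3)\le c(B)+\rho(z_B,v_3)=\rho(v^\circ,v_3)$. □

To obtain the initial cover, we use the arborescence packing theorem of Bang-Jensen, Frank, and Jackson (1995), in the polynomial-time form of Post and Swamy (2015). Replacing each edge by two opposite arcs gives the following statement.

> Let $x\ge0$ be rational, let $z$ be a node, and let $\ell\le1$. Suppose $x(\partial U)\ge\ell(v)$ whenever $v\in U$ and $z\notin U$. In polynomial time one can find trees containing $z$, with weights summing to 1, such that the trees containing an edge $e$ weigh at most $2x_e$ and the trees containing a node $v$ weigh at least $\ell(v)$.

**Lemma 12** *The rooted problem has a deterministic polynomial-time $O(1)$-approximation.*

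**Proof** Either the sources or the targets number exactly $a$. Call this the *full side*, and fix a node $z$ in it. Every solution uses the whole full side. The optimum is zero exactly when $a$ sources and $a$ targets lie at distance zero from $z$, so assume it is positive. By trying powers of two, we may assume that $\tau$ lies between the optimum and twice the optimum. Delete the nodes farther than $\tau$ from $z$.

There are polynomially many chains $p$. Write $\ell(v)=\sum_{p\ni v}f_p$, and solve
$$\begin{aligned}\min\quad&\rho\cdot x+\sum_pf_p\,cost(p)\\ \text{s.t.}\quad&\sum_pf_p=a,\qquad \ell(v)\le1\ \text{ for all }v,\\&x(\partial U)\ge\ell(v)\ \text{ for all }v\in U,\ z\notin U,\\&x,f\ge0.\end{aligned}$$
The constraints can be separated by minimum cuts, and the value is at most $\tau$. Turning the trees of the packing theorem into paths shows that $\ell$ is covered.

Let $\eta=1/(3\cdot8^L)$. Call a node *heavy* if its load exceeds $\eta$, and *light* otherwise. Let $H$ be the set of heavy nodes. It contains the full side, so every chain has a heavy node. No cut of value below $\eta$ separates two heavy nodes. Lemma 7 with parameter $\eta$ therefore puts $H$ inside one core, and $\mathrm{mst}(H)=O(\tau)$.

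Let $u(p)$ be the first heavy node of chain $p$. We treat the light nodes before and after it separately.

*Before $u(p)$.* Group the chains that begin with a light node by the sequence of rates before $u(p)$. There are at most $2^L$ groups. For each group, apply Lemma 11 to the prefixes ending at $u(p)$, weighted by $f$. Here $N_1$ consists of the light sources of the first rate, and $N_j$ for $j>1$ consists of the light relays of the $j$th rate.

*After $u(p)$.* Classify each later light node $v$ of $p$ by the rate $1/b$ of its predecessor and by its own kind, which is either a target or a relay of a given rate. There are at most $L^2$ classes, and a chain has at most one node in each. Since rates decrease along a chain,
$$\rho(u(p),v)/b\le cost(p).\tag{4}$$
Thus Lemma 9 applies, for each class, to the pairs $(u(p),v)$ weighted by $f$. Here $N$ consists of the light nodes of the given kind.

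Let $Z$ be the union of all the sets returned. Then $\mathrm{mst}(H\cup Z)=O(\tau)$.

We show that $H\cup Z$ supports a cheap fractional solution. In each chain $p$ with $f_p>0$, replace the prefix by a random prefix ending at $u(p)$, drawn in proportion to the new weights of its group. Replace each later light node by a random partner of $u(p)$, drawn in proportion to the new weights of its class. Kinds and rates are preserved, so the result is a chain.

Taking expectations gives chain weights of total $a$. The loads on heavy nodes are unchanged. A light node has load at most $(2^L\cdot3\cdot4^{L-1}+3L^2)\eta\le1$.

The new prefixes cost $O(\tau)$ in total. Let $u=v_0,v_1,\dots,v_s$ be the rest of a new chain. By the triangle inequality and the decreasing rates, it costs at most
$$2\sum_{j=1}^s\lambda(v_{j-1})\rho(u,v_j).$$
The weighted sum of the terms for light nodes is $O(\tau)$ by Lemma 9. Each term for a heavy node is at most $cost(p)$, as in (4). So the total cost is $O(\tau)$.

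Weighted chains are flows in an acyclic network with unit node capacities. An integral minimum-cost flow on $H\cup Z$ therefore gives $a$ disjoint chains of cost $O(\tau)$. We return them with a minimum spanning tree on $H\cup Z$. □

### From rooted problems to plans

Consider a run of Algorithm 2 that reaches Step 4. Every member processed before $U$ lies inside $U$ or is disjoint from it. So when $U$ is processed, no matched pair crosses $U$, and the unmatched mandatory points of $U$ are exactly those in $C_U$. By Step 3, they can all be matched.

Each move of a seat has both ends in one of the trees added to $F$. Since $X\in\mathcal U$, Step 4 produces a plan. By the triangle inequality its value is at most $\Gamma$.

Fix an optimal plan $(\pi^*,F^*)$, and let $x^*$ be the indicator vector of $F^*$.

**Lemma 13** $\displaystyle\Gamma\le\alpha\Big(opt+\sum_U\mathrm{mst}(C_U)\Big)+(\alpha+1)\sum_U\gamma_U\,x^*(\partial U).$

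**Proof** Call a member of $\mathcal U$ *closed* if no edge of $F^*$ leaves it, and *open* otherwise. Fix a closed $U$. Let $W_1,\dots,W_r$ be the maximal closed members strictly inside it, and put $Y_U=U\setminus\bigcup_jW_j$. Let $\mathcal O_U$ consist of the members strictly inside $U$ that lie in no $W_j$. These are all open.

No edge of $F^*$ or $\pi^*$ leaves $Y_U$. Let $opt_U$ be the value of the part of the optimal plan inside $Y_U$. We claim that
$$\gamma_U\le\alpha\Big(opt_U+\mathrm{mst}(C_U)+\sum_{W\in\mathcal O_U}\gamma_W\Big).\tag{5}$$

Let $\pi$ be the algorithm's matching on $U$ just before $U$ is processed. Define a second matching $\pi'$ on $U$. On $Y_U$ it equals $\pi^*$. On $W_j$ it equals the algorithm's matching just after $W_j$ was processed. It matches every mandatory point of $U$.

The *position* of a seat is its request if it is matched, and the seat itself otherwise. Let $p(\sigma)$ and $p'(\sigma)$ be the positions under $\pi$ and $\pi'$. A seat in $W_j$ has gone from $p'(\sigma)$ to $p(\sigma)$ by moves made for members of $\mathcal O_U$. A seat in $Y_U$ has gone from $\sigma$ to $p(\sigma)$ by such moves, and goes from $\sigma$ to $p'(\sigma)$ in the optimal plan. This has two consequences.

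- The sum $\sum_\sigma\lambda(\sigma)\rho(p(\sigma),p'(\sigma))$ is at most the optimal plan's transport cost in $Y_U$ plus the chain costs of $\mathcal O_U$.
- The points $p(\sigma)$ and $p'(\sigma)$ are connected in the union $G$ of $F^*[Y_U]$ and the trees of $\mathcal O_U$.

Each mandatory point unmatched in $\pi$ is an end of a path in the symmetric difference of $\pi$ and $\pi'$. As $\pi'$ matches all mandatory points, these are disjoint augmenting paths for $\pi$.

Read such a path from its seat end as $\sigma_0,i_1,\sigma_1,\dots,\sigma_{t-1},i_t$. In the sequence $(\sigma_0,i_1,\dots,i_t)$, step $j$ goes from $p(\sigma_j)$ to $p'(\sigma_j)$ at rate $\lambda(\sigma_j)$. Repeatedly skip any relay whose rate is at least that of its predecessor. This does not increase the cost, and it leaves a chain of $I(U,\pi)$.

All nodes of this chain are connected in $G$ to its mandatory end, which lies in $C_U$. So $G$ and a spanning tree on $C_U$ connect all the chains. Shortcutting to the nodes of $I(U,\pi)$ at most doubles the length. The optimum of $I(U,\pi)$ is therefore at most twice the bracket in (5), which proves the claim.

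As $U$ ranges over the closed members, the sets $Y_U$ partition $X$, and the families $\mathcal O_U$ partition the open members. Sum (5) over the closed members, and add the costs of the open ones. The lemma follows because $x^*(\partial W)\ge1$ for every open $W$. □

We can now prove the three theorems.

**Proof [of Theorem 4]** A maximum matching on pairs at distance zero detects and solves the case $opt=0$. Otherwise $opt$ lies between the least positive distance and $2|X|$ times the largest distance. We try polynomially many powers of two for $\tau$ and keep the best plan found. Consider a value with $opt\le\tau\le2\,opt$.

Every inequality returned by Algorithm 2 holds for $x^*$. This is clear in Step 1. In Step 3, some mandatory point of $U$ must be matched outside $U$. In Step 5, Lemma 7 gives $\sum_U\mathrm{mst}(C_U)\le4\tau/\delta$, so Lemma 13 gives (1).

Every returned inequality is also violated by $x$. In Step 3 we have $x(\partial U)<\delta<1$. In Step 5 we have
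$$(\alpha+1)\sum_U\gamma_U\,x(\partial U)\le\Gamma/2<\Gamma-\beta\tau.$$

Apart from $\rho\cdot\xi\le2\tau$, all these inequalities are lower bounds with nonnegative coefficients. They therefore hold on the whole cube
$$x^*\le\xi\le x^*+\zeta\mathbf 1,\qquad \zeta=\min\Big\{1,\ \tau\Big/\sum_e\rho(e)\Big\},$$
and so does $\rho\cdot\xi\le2\tau$. Their bit length is polynomial in the input, since their coefficients depend on $x$ only through $\mathcal U$.

Start the ellipsoid method (Grötschel, Lovász, and Schrijver 1988) from a ball containing $[0,2]^{\binom X2}$. Every ellipsoid contains the cube, but after polynomially many cuts its volume would be smaller than that of the cube. So within that many calls, Algorithm 2 returns a plan of value at most $2\beta\tau=O(opt)$. For the other values of $\tau$, we stop at the corresponding bound on the number of calls. □

**Proof [of Theorems 2 and 3]** By Theorem 4 and Lemma 6, Algorithm 1 returns an allocation of cost $O(opt)$ in polynomial time.

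For single-stop instances, Lemma 5 bounds this by $O(\Delta)\,OPT$. With at most $L$ distinct capacities, take $b(k)=q_k$ and $\Delta=1$. For arbitrary capacities, take $\Delta=\lceil Q^{1/L}\rceil$, and let $b(k)$ be the largest of $1,\Delta,\dots,\Delta^{L-1}$ that is at most $q_k$.

In Theorem 3 we have $L=2$ and $q_k\le h\,b(k)$ for all $k$. Lemma 5 then gives $opt\le8h\cdot OPT$. □

## Arbitrarily Many Capacities

The constant in Theorem 2 grows with $L$. For single-stop requests, a tree embedding gives a bound that does not depend on the capacities at all.

**Theorem 14** *Single-stop instances with arbitrary capacities admit a randomized polynomial-time algorithm with expected ratio $O(\log(m+n))$.*

**Proof** By Fakcharoenphol, Rao, and Talwar (2004), we can embed the drivers and requests as the leaves of a random rooted tree. No distance decreases, and each grows by a factor $O(\log(m+n))$ in expectation. The edges from a node $v$ to its children have a common length $e_v$, and any two leaves below $v$ are within distance $O(e_v)$. Coincident points hang from a node with $e_v=0$. It suffices to give a constant-factor approximation on this tree.

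For an allocation, let $f_v$ be the number of used seats below $v$ minus the number of served requests below $v$. Define $N_v(0)=0$, and $N_v(f)=1$ for $f<0$. For $f>0$, let $N_v(f)$ be the least number of drivers below $v$ whose capacities sum to at least $f$. At least $N_v(f_v)$ drivers cross the edge above $v$. So the allocation costs at least
$$\Phi=\sum_ve_v\sum_{u\text{ child of }v}N_u(f_u).$$

Dynamic programming minimizes $\Phi$ over integers $f_v$ that add up along the tree and vanish at the root. The value at driver $k$ lies in $[0,q_k]$, and the value at a request lies in $\{-1,0\}$. If $m\le\sum_kq_k$, every request has value $-1$. Otherwise every driver $k$ has value $q_k$. Call the requests of value $-1$ *chosen*.

We serve the chosen requests at cost $O(\Phi)$, working upward. Each driver $k$ keeps a list $R_k$ of requests, to be visited in order from $d_k$. It also keeps a *quota*, which is at most $q_k-|R_k|$. After node $v$ is processed, the following holds below it.

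- If $f_v<0$, all quotas are zero, and the $-f_v$ unserved chosen requests form one waiting list.
- If $f_v\ge0$, all chosen requests are served. The quotas sum to $f_v$ and are held by at most $N_v(f_v)$ drivers.

This is immediate at the leaves. At an internal node $v$, let $N=\sum_uN_u(f_u)$, summed over its children. Concatenate their waiting lists. The drivers with positive quota then take consecutive parts of this list and reduce their quotas accordingly, until the list or the quotas run out.

If $f_v>0$, choose new quotas, each within its driver's capacity, that sum to $f_v$ and are held by the $N_v(f_v)\le N$ largest drivers below $v$. While some driver $j$ is above its new quota and some driver $k$ is below, transfer quota from $j$ to $k$ until one of them is exact. If $t$ units are transferred, move the last $\min\{t,|R_k|\}$ requests of $k$ to the end of the list of $j$. The load plus quota of $j$ does not increase. That of $k$ is unchanged, unless its list becomes empty. Thus capacities are respected.

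At most $4N$ concatenations occur at $v$. Each adds $O(e_v)$ to the total length of the lists, and cutting a list adds nothing. At the root all chosen requests are served, at total cost $O(\Phi)$. □

## Concluding Remarks and Open Questions

We have shown that trip-vehicle assignment admits ratio $O(\sqrt Q)$ for every mixed fleet and every number of requests, matching the conditional lower bound for a single vehicle. For single-stop requests, the ratio is constant for every fixed number of distinct capacities.

We have not obtained a constant that is independent of the number of distinct capacities. Whether one exists for single-stop requests is the main question left open. It would also be useful to replace the ellipsoid method by a combinatorial algorithm with small constants, and to handle time windows.
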